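# Group Lasso Meets the Nuclear Norm: One Inner Problem Approximately Solves Any Bounded Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods for robust multitask learning move the data matrices into an outer loop. They leave an inner problem made of a group lasso penalty, a nuclear norm, a fixed quadratic and a linear term. We ask how hard this problem is, and show that at high accuracy it is as hard as bounded semidefinite programming. Fix any positive weights for the two norms and the ridge term, and any nonnegative temporal weight. Then one inner problem, solved to inverse polynomial accuracy, gives an $\epsilon$-feasible and $\epsilon$-optimal point of any feasible semidefinite program with normalized data and bounded trace. A program with $N$ variables and $k$ inequalities needs $O(N+k)$ features and $O(N)$ tasks, independently of $\epsilon$. The result covers the proximal map of the sum of the two norms, and implies that evaluating it to high precision is P-hard. It holds even though, as we also prove, every proper face of the unit ball of this sum is a simplex.

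## 1. Multi-task Learning with Two Non-smooth Regularizers

Related tasks often depend on few features, and on few linear combinations of them. The first structure is usually promoted by the group lasso $\|W\|_{2,1}$, the sum of the Euclidean norms of the rows. The second is promoted by the nuclear norm $\|W\|_*$. Kang and Liu [11] use both in a calibrated temporal model with $d$ features and $m$ tasks:

$$\min_{W\in\mathbb R^{d\times m}}\ \sum_{i=1}^m\|X_iw_i-y_i\|_2+\lambda\|W\|_{2,1}+\rho\|W\|_*+\underbrace{\frac\gamma2\|W\|_F^2+\frac\zeta2\sum_{i=1}^{m-1}\|w_i-w_{i+1}\|_2^2}_{f(W)},\tag{1}$$

where $w_i$ is the $i$-th column of $W$. They dualize the loss. Each gradient of the dual function then requires

$$\mathcal W(Y)=\arg\min_W\ \lambda\|W\|_{2,1}+\rho\|W\|_*+f(W)-\langle Y,W\rangle,\tag{2}$$

with $Y=-[X_1^T\theta_1,\dots,X_m^T\theta_m]$ and $\|\theta_i\|_2\le1$. Every $Y$ can occur, for instance when the $X_i$ are large multiples of the identity.

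Eq. (2) looks much simpler than Eq. (1). It has no design matrix and no constraint, and its quadratic part has condition number at most $1+4\zeta/\gamma$. For $\gamma=1$ and $\zeta=0$ it is the proximal map of the sum of two norms, each of which has an explicit proximal map. Still, [11] solves it with a second accelerated loop based on smoothing [12]. This raises the question we study: **how much easier does the problem become when the data matrices are removed?**

In several neighboring models it becomes very easy. With only the group lasso and ridge terms, the inner problem has a closed form [7]. The proximal map of a sum is a composition of simpler ones for nested groups [10], for the fused sparse group lasso [18], and under the general conditions of [17]. Combinations of sparsity and nuclear norms are instead handled by splitting or approximation [2, 6, 15]. We know of no earlier hardness result for Eq. (2). The closest results in spirit show that special linear programs encode general ones [3, 9, 14], and we follow [3] in asking for small size and only polynomial loss of accuracy. Those reductions store the program in the constraints of the special problem, whereas in Eq. (2) only the linear term is available.

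In this paper we show that the linear term is enough to store a semidefinite program. After an affine change of input and a linear change of output, $\mathcal W$ approximates the projection onto any cone of positive semidefinite matrices cut out by linear inequalities (Theorem 5). One evaluation therefore approximately solves a bounded semidefinite program (Theorem 6), and high-precision evaluation is P-hard (Theorem 7).

Throughout, $\lambda,\rho,\gamma>0$ and $\zeta\ge0$. Dividing the objective in Eq. (2) by a constant, we assume $\gamma+2\zeta=1$. We write $V_{i:}$ for the $i$-th row of $V$, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\mathbb S^n_+$ for the symmetric positive semidefinite matrices. Distances are in Frobenius norm. For any $V$ with $m$ columns, put $\|V\|_f=\sqrt{2f(V)}$, so that

$$\gamma\|V\|_F^2\le\|V\|_f^2\le2\|V\|_F^2.\tag{3}$$

## 2. Ray Constraints

We begin with the sets to be encoded.

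**Definition 1 (semidefinite cone)** *Let $n\ge2$. Let $\mathcal E\subseteq[n]^2$ be symmetric and contain the diagonal, let $N=|\mathcal E|$, and let $\mathcal M$ be the space of $n\times n$ matrices vanishing outside $\mathcal E$. Given $A_1,\dots,A_k\in\mathcal M$ with $\|A_j\|_F\le1$, put*

$$\mathcal C=\{Q\in\mathcal M\cap\mathbb S^n_+:\ \langle A_j,Q\rangle\ge0,\ j\in[k]\}.$$

*A matrix $Q$ is called **$\epsilon$-feasible** if it is within $\epsilon$ of $\mathcal M$, is within $\epsilon$ of $\mathbb S^n_+$, and satisfies $\langle A_j,Q\rangle\ge-\epsilon$ for all $j$.*

The full pattern gives general semidefinite constraints, and the diagonal pattern gives linear programs.

Take $P$ with rows of norm at most $1$ and $U$ with $\|U\|_2\le1$. The linear term $\lambda P+\rho U$ turns the two regularizers into the nonnegative penalties

$$\phi(V)=\|V\|_{2,1}-\langle P,V\rangle,\qquad\psi(V)=\|V\|_*-\langle U,V\rangle.\tag{4}$$

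The obvious plan is to choose $P$ and $U$ so that the common zero set of $\phi$ and $\psi$ projects onto $\mathcal C$. The next theorem shows that this is impossible unless $\mathcal C$ is polyhedral. Faces for the entrywise $\ell_1$ norm plus the nuclear norm are studied in [5].

**Theorem 2** *For any such $P$ and $U$, the set $\{V:\phi(V)=\psi(V)=0\}$ consists of the nonnegative combinations of finitely many matrices with pairwise disjoint row supports. Consequently, every proper face of the unit ball of $\lambda\|\cdot\|_{2,1}+\rho\|\cdot\|_*$ is a simplex.*

We therefore work with matrices whose penalties are small but positive. The following elementary estimates describe them. It matters that the bounds involve only selected columns and rows of $V$, since the others will be very large.

**Theorem 3** *Suppose $U^TU=I$ and each row of $P$ is zero or a unit vector. Let $R=(V^TV)^{1/2}$. For every matrix $J$ consisting of distinct columns of $I_m$ and every set $\mathcal I$ of rows,*

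$$\|(V-UR)J\|_F^2\le2\|VJ\|_2\,\psi(V),\qquad\sum_{i\in\mathcal I}\operatorname{dist}(V_{i:},\mathbb R_+P_{i:})^2\le2\max_{i\in\mathcal I}\|V_{i:}\|_2\,\phi(V).$$

Thus the nuclear norm supplies a positive semidefinite matrix $R$, and the group lasso asks certain combinations of its rows to lie near prescribed rays. Both norms are invariant under rotations on the right, so neither acts on a single entry. We have to express $\langle A_j,Q\rangle\ge0$ using only conditions of the form "this whole row lies on that ray".

Let $e_1,\dots,e_n$ be the coordinate row vectors and $g=(1,\dots,1)/\sqrt n$. Fix $0<\tau\le1/(2n)$ and relax the constraints by setting $A_j'=A_j+2\tau\sqrt n\,I$, so that $\|A_j'\|_F\le2$. Let $B\in\mathbb R^{4N\times n}$ have two rows $x_\alpha,z_\alpha$ for each $\alpha=(a,b,s)\in\mathcal E\times\{\pm1\}$. Define $D\in\mathbb R^{n\times4N}$ by

$$(DB)_{a:}=\sum_{b:(a,b)\in\mathcal E}\big(x_{(a,b,1)}-x_{(a,b,-1)}\big).\tag{5}$$

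Put $r=6N+k$. Define $K\in\mathbb R^{r\times4N}$ and unit vectors $p_1,\dots,p_r$ by listing the rows of $KB$:

| Row of $KB$ | Direction $p_i$ | One for each |
|---|---|---|
| $x_\alpha$ | $e_b$ | $\alpha=(a,b,s)$ |
| $z_\alpha$ | $g$ | $\alpha=(a,b,s)$ |
| $x_\alpha+z_\alpha$ | $(e_b+g)/\lVert e_b+g\rVert_2$ | $\alpha=(a,b,s)$ |
| $\sum_{\alpha=(a,b,s)}s\,(A_j')_{ab}\,z_\alpha$ | $g$ | $j\in[k]$ |

The first three lines copy a number from direction $e_b$ to direction $g$, where numbers from different columns can be added. Copying lengths by parallel lines is a classical device from the von Staudt constructions [16].

**Theorem 4** *The matrices $D$ and $K$ have the following properties.*

- *(a) For each $Q\in\mathcal C$ with $\operatorname{tr}Q=1$, there is $B$ such that $DB=Q+\tau I$, $\|B\|_F^2\le16N$, and $(KB)_{i:}=t_ip_i$ with $t_i\ge\tau$ for all $i$.*
- *(b) If each row $(KB)_{i:}$ is within $\delta$ of $\mathbb R_+p_i$, then there is $T\in\mathcal M$ such that $\|DB-T\|_F\le2N\delta$ and $\langle A_j',T\rangle\ge-37N\delta$ for all $j$.*

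## 3. Embedding Method

We use four groups of tasks: one *anchor* column, $n$ *main* columns, $4N$ *slack* columns and $n+1$ *spacer* columns. Block matrices are displayed in this order. In the temporal order used by $f$, the first $2n+1$ columns alternate as spacer, main, spacer, …, main, spacer, and the remaining columns follow. Let $J\in\mathbb R^{m\times n}$ select the main columns.

Put $\ell=n+4N$, $c=(2\ell)^{-1/2}$ and $D^+=D^T(DD^T)^{-1}$. With parameters $L$ and $\eta$ as in Algorithm 1, define

$$S=\frac1LK\,[\,\eta D^+,\ I-D^+D\,],\qquad F=\Big(\frac{I_\ell-S^TS}2\Big)^{1/2},\qquad U=\begin{bmatrix}0&S&0\\c\mathbf 1&F&0\\c\mathbf 1&-F&0\\0&0&I_{n+1}\end{bmatrix}.\tag{6}$$

The middle block of $U$ covers the main and slack columns. The matrix $P$ has the same size as $U$. For $i\le r$, its $i$-th row carries $p_i$ in the main columns. Each of the next $2\ell$ rows carries a $1$ in the anchor column. All other entries of $P$ are zero.

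---

**Algorithm 1: Projection onto $\mathcal C$ by One Inner Problem**

**Data:** $\mathcal C$, a symmetric $H$ with $\|H\|_F\le1$, $\epsilon\in(0,1]$, and $\lambda,\rho,\gamma,\zeta$

**Result:** An approximate projection $\widehat Q$ of $H$ onto $\mathcal C$

1. Set $L=\lceil\max\{100,N,k,1/\epsilon,\lambda,1/\lambda,\rho,1/\rho,1/\gamma\}\rceil$.
2. Set $\tau=L^{-4}$, $\eta=L^{-34}$, $\nu=L^{-80}$ and $M=L^{86}$.
3. Form $U$, $P$ and $Z=U\operatorname{diag}(M,H,0,0)$.
4. Set $Y=\lambda P+\rho U+\nu\nabla f(Z)$.
5. Find any $W$ with $\|W-\mathcal W(Y)\|_F\le L^{-82}$.
6. Return $\widehat Q=\nu^{-1}J^TU^TWJ$.

---

The construction gets around Theorem 2 by separating scales. Up to powers of $L$, a point of $\mathcal C$ can be represented with penalty $\eta^3+1/M$, while violating a constraint costs at least $\eta^2$. The weight $\nu$ of the quadratic term lies between the two. The $2\ell$ middle rows are needed to make $U^TU=I$, and the anchor makes them so long that their ray constraints cost almost nothing. The spacers decouple the main columns in the temporal term.

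**Theorem 5** *Let $\lambda,\rho,\gamma>0$ and $\zeta\ge0$, with $\gamma+2\zeta=1$. For every input of Algorithm 1, the matrix $Y$ has $d\le18N+k$ rows, $m\le7N$ columns, and entries of magnitude at most $L^7$. The output $\widehat Q$ is $\epsilon$-feasible and satisfies*

$$\|\widehat Q-H\|_F\le\operatorname{dist}(H,\mathcal C)+\epsilon.\tag{7}$$

*In particular, $\widehat Q$ tends to the projection of $H$ onto $\mathcal C$ as $\epsilon\to0$, with $d$ and $m$ unchanged.*

No strict feasibility is assumed. When $k$ is at least of order $N$, the matrix $Y$ has the same shape, up to constants, as the $k\times N$ constraint matrix of $\mathcal C$.

The reduction is also cheap. The matrix $DD^T$ is diagonal, and we will see that $\|S^TS\|_2\le L^{-1/2}$. So a constant number of terms of the binomial series gives $F$ to within any fixed inverse power of $L$. Apart from step 5, a constant number of matrix products and scalar square roots suffices.

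Next we pass from projection to optimization. Consider

$$v^*=\min\{\langle C,Q\rangle:\ Q\in\mathcal M\cap\mathbb S^n_+,\ \operatorname{tr}Q\le1,\ \langle A_j,Q\rangle\ge b_j,\ j\in[k]\},\tag{8}$$

where $C$ is symmetric and $\|C\|_F,\|A_j\|_F,|b_j|\le1$. Any semidefinite program with a known trace bound takes this form after scaling.

**Theorem 6** *Fix $\lambda,\rho,\gamma>0$ and $\zeta\ge0$. Suppose Eq. (8) is feasible, and let $\epsilon\in(0,1]$. There is an explicit $Y$, with at most $18N+k+19$ rows, at most $7N+7$ columns and entries bounded by $((N+k)/\epsilon)^{O(1)}$, with the following property. From any $W$ within $(\epsilon/(N+k))^{O(1)}$ of $\mathcal W(Y)$, an explicit linear map produces a matrix $\widetilde Q$ that is within $\epsilon$ of each of $\mathcal M$ and $\mathbb S^n_+$ and satisfies*

$$\operatorname{tr}\widetilde Q\le1+\epsilon,\qquad\langle A_j,\widetilde Q\rangle\ge b_j-\epsilon\quad(j\in[k]),\qquad\langle C,\widetilde Q\rangle\le v^*+\epsilon.$$

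Hence any high-accuracy method for Eq. (2) is a general semidefinite solver. For example, suppose that for a single choice of the weights, some method reaches error $\delta$ with $\operatorname{polylog}(dm\|Y\|_F/\delta)$ singular value decompositions, row shrinkages and matrix products. Then every feasible instance of Eq. (8) can be solved with $\operatorname{polylog}((N+k)/\epsilon)$ such operations.

The last theorem concerns parallel computation. It combines Theorem 6 with the standard simulation of circuits by linear inequalities [4, 8].

**Theorem 7** *Fix rational $\lambda,\rho,\gamma>0$ and $\zeta\ge0$. Given a rational matrix $Y$ and an integer $q$ in unary, computing $\mathcal W(Y)$ to error $2^{-q}$ is P-hard under NC reductions.*

By contrast, each of the two proximal maps alone can be approximated in NC by standard tools. Row shrinkage needs only scalar operations. For singular value thresholding one can use rational approximation of $|x|$ [13] and parallel matrix inversion [1]. Unless $\mathrm{NC}=\mathrm P$, the proximal map of the sum has no such algorithm.

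## 4. Conclusion

Removing the data matrices from the model in Eq. (1) leaves a problem that can still simulate bounded semidefinite programming, with linear growth in the dimensions and polynomial loss of accuracy. This holds whenever both norms and the ridge term have positive weight. The result is a worst-case statement about high accuracy and a growing number of tasks, and we have not optimized its exponents. It is consistent with the $O(1/\epsilon)$ guarantee for smoothing in [11], and it leaves room for faster methods on typical data or with few tasks.

## Appendix A. Proof of Theorem 2

The set $\mathcal K=\{\phi=\psi=0\}$ is a convex cone. We have $\phi(V)=0$ exactly when every nonzero row satisfies $V_{i:}=\|V_{i:}\|_2P_{i:}$. So the row support of a sum of members of $\mathcal K$ is the union of their row supports. Choose $V^0\in\mathcal K$ with the largest row support $\mathcal I$. Every $V\in\mathcal K$ then equals $\operatorname{diag}(s)V^0$ for some $s\ge0$.

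Let $V=\sum_j\sigma_ja_jb_j^T$ be a compact singular value decomposition. If $\psi(V)=0$, then $a_j^TUb_j=1$ for all $j$, which forces $Ub_j=a_j$. Therefore

$$VU^T=\sum_j\sigma_ja_ja_j^T=(VV^T)^{1/2}.\tag{9}$$

Put $G=V^0U^T$. For $V=\operatorname{diag}(s)V^0\in\mathcal K$, both $G$ and $\operatorname{diag}(s)G$ are symmetric by Eq. (9). Hence $s_i=s_{i'}$ whenever $G_{ii'}\ne0$.

Split $\mathcal I$ into the connected components of the graph of nonzero entries of $G$. Let $V^1,\dots,V^h$ be obtained from $V^0$ by keeping the rows of one component and setting the others to zero. We have shown that each member of $\mathcal K$ is a nonnegative combination of $V^1,\dots,V^h$.

Conversely, $V^0(V^0)^T=G^2$ is block diagonal along the components, so $\|V^0\|_*=\sum_{j=1}^h\|V^j\|_*$. This gives $\sum_{j=1}^h\psi(V^j)=\psi(V^0)=0$, and each term must vanish. Also $\phi(V^j)=0$, so $V^j\in\mathcal K$.

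Finally, every element of the dual unit ball of $\lambda\|\cdot\|_{2,1}+\rho\|\cdot\|_*$ has the form $\lambda P+\rho U$. A proper exposed face is thus a set $\{V\in\mathcal K:\langle\lambda P+\rho U,V\rangle=1\}$. It is a simplex because the $V^j$ are linearly independent and the functional is positive on each of them. Every proper face is a face of a proper exposed face, so it is a simplex too. ∎

## Appendix B. Proof of Theorem 3

Since $U^TU=I$, we have $d\ge m$, and there is a polar decomposition $V=OR$ with $O^TO=I$. Then

$$\|(O-U)R^{1/2}\|_F^2=2\operatorname{tr}R-2\langle U,V\rangle=2\psi(V),$$

$$\|R^{1/2}J\|_2^2=\|J^TRJ\|_2\le\|RJ\|_2=\|VJ\|_2.$$

The first bound follows from $(V-UR)J=(O-U)R^{1/2}\cdot R^{1/2}J$.

For a row $v$ and a unit vector $p$,

$$\big\|v-\|v\|_2\,p\big\|_2^2=2\|v\|_2\big(\|v\|_2-\langle p,v\rangle\big).$$

For $p=0$, the left side is at most the right side. Summing over $\mathcal I$ gives the second bound. ∎

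## Appendix C. Proof of Theorem 4

(a) Let $Q'=Q+\tau I$. Its entries have magnitude at most $5/4$. For $\alpha=(a,b,s)$ set

$$t_\alpha=1+\tfrac s2Q'_{ab}\in[\tfrac38,\tfrac{13}8],\qquad x_\alpha=t_\alpha e_b,\qquad z_\alpha=t_\alpha g.$$

Then $DB=Q'$ and $\|B\|_F^2\le16N$. The first $6N$ rows of $KB$ lie on their rays and have length at least $3/8\ge\tau$. The row for constraint $j$ is $\langle A_j',Q'\rangle g$. Since $|\operatorname{tr}A_j|\le\sqrt n$,

$$\langle A_j',Q'\rangle=\langle A_j,Q\rangle+\tau\operatorname{tr}A_j+2\tau\sqrt n\,(1+n\tau)\ge\tau\sqrt n\ge\tau.$$

(b) Choose $t_\alpha,t_\alpha'$ with $\|x_\alpha-t_\alpha e_b\|_2\le\delta$ and $\|z_\alpha-t_\alpha'g\|_2\le\delta$. Then $t_\alpha e_b+t_\alpha'g$ is within $3\delta$ of the line spanned by $e_b+g$. The vector $e_b-g$ is orthogonal to that line, and taking the inner product with it gives

$$|t_\alpha-t_\alpha'|\,(1-n^{-1/2})\le3\delta\sqrt{2(1-n^{-1/2})}.$$

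As $n\ge2$, we obtain $|t_\alpha-t_\alpha'|\le8\delta$, and so $\|z_\alpha-t_\alpha g\|_2\le9\delta$.

Define $T\in\mathcal M$ by $T_{ab}=t_{(a,b,1)}-t_{(a,b,-1)}$ on $\mathcal E$. The rows of $D$ are orthogonal, with squared norms between $2$ and $2n$. Therefore

$$\|DB-T\|_F\le\sqrt{2n}\,\sqrt{2N}\,\delta\le2N\delta.$$

The row of $KB$ for constraint $j$ differs from $\langle A_j',T\rangle g$ by at most $18\delta\sum_{a,b}|(A_j')_{ab}|\le36\sqrt N\delta$. Its inner product with $g$ is at least $-\delta$. Hence $\langle A_j',T\rangle\ge-37N\delta$. ∎

## Appendix D. Proof of Theorem 5

**The construction.** The first $6N$ rows of $K$ have Gram matrix $\begin{bmatrix}2&1\\1&2\end{bmatrix}\otimes I$, and each other row has squared norm at most $8$. So $\|K\|_2^2\le3+8k\le9L$.

We have $DD^+=I$ and $\|D^+\|_2\le1$. The ranges of $D^+$ and of the projector $I-D^+D$ are orthogonal, so $\|[\eta D^+,\ I-D^+D]\|_2\le1$. It follows that $\|S\|_2^2\le9/L\le L^{-1/2}$. Thus $F$ is well defined, and Eq. (6) gives $U^TU=I$.

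The dimensions are $d=14N+3n+1+k\le18N+k$ and $m=4N+2n+2\le7N$. Each entry of $Y$ has magnitude at most $2L+2\nu\|Z\|_F\le2L+4L^6\le L^7$.

Each main column has two temporal neighbors, both spacers. Since $\gamma+2\zeta=1$,

$$\|V\|_f\ge\|VJ\|_F\quad\text{whenever the spacer columns of }V\text{ vanish},\tag{10}$$

with equality if $V$ is supported on the main columns.

Substituting $W=\nu V$ in Eq. (2) shows that $\widehat V=\nu^{-1}\mathcal W(Y)$ minimizes

$$\mathcal G(V)=\lambda\phi(V)+\rho\psi(V)+\frac\nu2\|V-Z\|_f^2.\tag{11}$$

Until the last step we assume that $W=\mathcal W(Y)$ exactly, so $\widehat Q=J^TU^T\widehat VJ$.

**A comparison point.** Let $Q^*$ be the projection of $H$ onto $\mathcal C$, and put $\Delta=\|Q^*-H\|_F$ and $\omega=\operatorname{tr}Q^*$. Since $\mathcal C$ is a closed convex cone, $\Delta\le1$, $\|Q^*\|_F\le1$ and $\omega\le\sqrt L$.

If $\omega=0$, let $\Omega$ be the $\ell\times\ell$ zero matrix. Otherwise take $B$ from Theorem 4(a) applied to $Q^*/\omega$, and set

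$$\Omega=\begin{bmatrix}Q^*&0\\0&0\end{bmatrix}+\frac\omega\tau\begin{bmatrix}\tau I\\\eta B\end{bmatrix}\begin{bmatrix}\tau I\\\eta B\end{bmatrix}^T=\omega\begin{bmatrix}DB&\eta B^T\\\eta B&\eta^2BB^T/\tau\end{bmatrix}.\tag{12}$$

The second summand is positive semidefinite, with trace at most $\omega(\tau n+16N\eta^2/\tau)\le L^{-2}$. In both cases,

$$\Omega\succeq0,\qquad\|\Omega-\operatorname{diag}(Q^*,0)\|_F\le L^{-2},\qquad\|\Omega\|_F\le2.$$

Let $V^0=U\operatorname{diag}(M,\Omega,0)$. Then $\psi(V^0)=0$. By Eq. (3) and the equality case of Eq. (10),

$$\|V^0-Z\|_f\le\|UJ(Q^*-H)J^T\|_f+2L^{-2}=\Delta+2L^{-2}.\tag{13}$$

We bound $\phi(V^0)$ row by row, using $\sqrt{t^2+y^2}-t\le y^2/(2t)$ for $t>0$. The first $r$ rows vanish if $\omega=0$. Otherwise their nonzero part is

$$S\Omega=\frac{\omega\eta}L\,[\,KB,\ \eta E\,],\qquad E=K\big(D^+B^T+\tau^{-1}(I-D^+D)BB^T\big).$$

Here $\|E\|_F\le3\sqrt L\,(4\sqrt L+16L^5)\le60L^{11/2}$. Since $(KB)_{i:}=t_ip_i$ with $t_i\ge\tau$, these rows contribute at most

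$$\frac{\omega\eta}L\cdot\frac{\eta^2\|E\|_F^2}{2\tau}\le1800L^{29/2}\eta^3\le L^{17}\eta^3.$$

The next $2\ell$ rows are $(cM,\pm(F\Omega)_{i:},0)$. As $\|F\|_2^2\le1/2$ and $\ell\le5L$, they contribute at most

$$\frac{\|F\Omega\|_F^2}{cM}\le\frac{2\sqrt{10L}}M\le\frac LM.$$

The last $n+1$ rows vanish. Altogether $\lambda\phi(V^0)\le L^{18}\eta^3+L^2/M=2\nu L^{-4}$. With Eq. (13), this gives

$$\mathcal G(\widehat V)\le\mathcal G(V^0)\le\frac\nu2(\Delta+4L^{-2})^2\le\nu.$$

All three terms of $\mathcal G$ are nonnegative, so

$$\|\widehat V-Z\|_f\le\Delta+4L^{-2},\qquad\phi(\widehat V)\le L\nu,\qquad\psi(\widehat V)\le L\nu.\tag{14}$$

**Structure of the minimizer.** Eqs. (3) and (14) give $\|\widehat V-Z\|_F\le2\sqrt L$. Let $J_0$ select the spacer columns, and let $\mathcal I$ consist of the first $r$ and the last $n+1$ rows. The anchor block of $Z$ meets neither the main and spacer columns nor the rows in $\mathcal I$. Hence $\|\widehat V[J,J_0]\|_2$ and all $\|\widehat V_{i:}\|_2$ with $i\in\mathcal I$ are at most $1+2\sqrt L\le L/2$.

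Put $R=(\widehat V^T\widehat V)^{1/2}$ and $\xi=L\sqrt\nu=L^{-39}$. Theorem 3 yields

$$\|(\widehat V-UR)[J,J_0]\|_F\le\xi,\qquad\sum_{i\in\mathcal I}\operatorname{dist}(\widehat V_{i:},\mathbb R_+P_{i:})^2\le\xi^2.\tag{15}$$

**Distance to $H$.** Let $\Xi=J^TU^T(\widehat V-Z)$. Then $\Xi J=\widehat Q-H$. Also $\|\Xi\|_f\le\|\widehat V-Z\|_f$, because left multiplication by a contraction does not increase $f$.

By Eq. (15), $\Xi J_0=J^TU^T\widehat VJ_0$ is within $\xi$ of $J^TRJ_0$. The transpose of the latter is $J_0^TRJ$, which is within $\xi$ of $J_0^TU^T\widehat VJ$. This last matrix is part of the final $n+1$ rows of $\widehat V$. Since $P$ vanishes on those rows, Eq. (15) bounds its norm by $\xi$. Thus $\|\Xi J_0\|_F\le3\xi$.

Setting the spacer columns of $\Xi$ to zero therefore changes $\|\Xi\|_f$ by at most $3\sqrt2\,\xi$. Eqs. (10) and (14) now give

$$\|\widehat Q-H\|_F\le\Delta+4L^{-2}+3\sqrt2\,\xi\le\Delta+5L^{-2}.\tag{16}$$

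In particular $\|\widehat Q\|_F\le3$.

**Feasibility.** The matrix $\bar Q=J^TRJ$ is positive semidefinite, and $\|\widehat Q-\bar Q\|_F\le\xi$ by Eq. (15). Write the slack rows of $RJ$ as $\eta\bar B$, and put

$$\widetilde B=D^+\bar Q+(I-D^+D)\bar B.$$

Then $D\widetilde B=\bar Q$, and the first $r$ rows of $URJ$ equal $(\eta/L)K\widetilde B$. By the two bounds in Eq. (15), each row of $K\widetilde B$ is within $\delta=2L\xi/\eta=2L^{-4}$ of its ray.

Theorem 4(b) provides $T\in\mathcal M$ with

$$\|\widehat Q-T\|_F\le2N\delta+\xi\le5L^{-3},\qquad\langle A_j',T\rangle\ge-74L^{-3}.$$

Since $\|A_j'\|_F\le2$ and $|\operatorname{tr}\widehat Q|\le3\sqrt n$,

$$\langle A_j,\widehat Q\rangle=\langle A_j',\widehat Q\rangle-2\tau\sqrt n\operatorname{tr}\widehat Q\ge-(74+10+6)L^{-3}\ge-L^{-2}.$$

So $\widehat Q$ is $L^{-2}$-feasible.

**Inexact evaluation.** An error of $L^{-82}$ in $W$ moves $\widehat Q$ by at most $L^{-2}$. As $6L^{-2}\le\epsilon$, both $\epsilon$-feasibility and Eq. (7) follow.

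As $\epsilon\to0$, the outputs stay bounded, and each limit point lies in $\mathcal C$ at distance at most $\Delta$ from $H$. The only such point is $Q^*$. ∎

## Appendix E. Proof of Theorem 6

Put $\kappa=(\epsilon/9)^2$ and $\epsilon'=\kappa^2/n$. Consider the cone of positive semidefinite matrices $\operatorname{diag}(t,Q)$ of order $n+1$ with $Q\in\mathcal M$ and

$$\kappa t-\operatorname{tr}Q\ge0,\qquad\langle A_j,Q\rangle-\kappa b_jt\ge0\quad(j\in[k]).\tag{17}$$

After dividing these inequalities by $2\sqrt n$, the cone fits Definition 1, with $N+1$ variables and $k+1$ constraints. Run Algorithm 1 on it with tolerance $\epsilon'$ and $H=\frac12\operatorname{diag}(1,-C)$. The bounds on size, entries and accuracy follow from Theorem 5.

Let $\hat t$ and $\widehat Q_1$ be the diagonal blocks of the output, and set $\widetilde Q=2\widehat Q_1/\kappa$. The pair $(\hat t,\widehat Q_1)$ violates Eq. (17) by at most $2\sqrt n\,\epsilon'\le2\kappa^2$. The matrix $\widetilde Q$ is within $2\epsilon'/\kappa\le\epsilon$ of each of $\mathcal M$ and $\mathbb S^n_+$.

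Let $Q^*$ solve Eq. (8). Then $\frac12\operatorname{diag}(1,\kappa Q^*)$ belongs to the cone, so the distance $\Delta\le1$ from $H$ to the cone satisfies

$$\Delta^2\le\tfrac14\|C\|_F^2+\tfrac12\kappa v^*+\tfrac14\kappa^2.$$

By Eq. (7), $(\hat t-\frac12)^2+\|\widehat Q_1+\frac12C\|_F^2\le\Delta^2+3\epsilon'$. Expanding and dropping $\|\widehat Q_1\|_F^2$, we get

$$(\hat t-\tfrac12)^2+\langle C,\widehat Q_1\rangle\le\tfrac12\kappa v^*+2\kappa^2.\tag{18}$$

Hence $\langle C,\widetilde Q\rangle\le v^*+4\kappa\le v^*+\epsilon$.

Eq. (7) also gives $|\hat t|\le3$, so $\operatorname{tr}\widehat Q_1\le3\kappa+2\kappa^2\le4\kappa$. Since $\widehat Q_1$ is within $\epsilon'$ of a positive semidefinite matrix,

$$\|\widehat Q_1\|_F\le\operatorname{tr}\widehat Q_1+(\sqrt n+1)\epsilon'\le5\kappa.$$

As $|v^*|\le1$, Eq. (18) now yields $(\hat t-\frac12)^2\le6\kappa$, so $|2\hat t-1|\le5\sqrt\kappa$. Therefore

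$$\operatorname{tr}\widetilde Q\le2\hat t+4\kappa\le1+9\sqrt\kappa,\qquad\langle A_j,\widetilde Q\rangle\ge2\hat tb_j-4\kappa\ge b_j-9\sqrt\kappa.$$

Since $9\sqrt\kappa=\epsilon$, the proof is complete. ∎

## Appendix F. Proof of Theorem 7

Evaluating a circuit of NAND gates on a given input is P-complete [8]. Number its nodes $1,\dots,n$ in topological order. Use the diagonal pattern and write $x_v=nQ_{vv}$. Impose $0\le x_v\le1$, fix each input node to its value by two inequalities, and for each gate $v$ with inputs $a,b$ impose

$$x_v\ge1-x_a,\qquad x_v\ge1-x_b,\qquad x_v\le2-x_a-x_b.$$

The true node values satisfy these inequalities and give $\operatorname{tr}Q\le1$. Dividing each inequality by $3n$ yields a feasible instance of Eq. (8) with $C=0$ and $k=O(n)$.

Apply Theorem 6 with $\epsilon=2^{-n}/(9n)$. The numbers $\tilde x_v=n\widetilde Q_{vv}$ violate each original inequality by at most $\delta=2^{-n}/3$. Let $u_v$ be the distance from $\tilde x_v$ to the true value of node $v$. At an input node, $u_v\le\delta$. At a gate, checking its two possible values gives $u_v\le u_a+u_b+\delta$. By induction $u_v\le(2^v-1)\delta<1/3$, so rounding recovers the value of the circuit.

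It remains to check that the reduction is in NC. Here $\log L=O(n)$. By strong convexity, $\mathcal W$ is $1/\gamma$-Lipschitz. It therefore suffices to compute $Y$, $\mathcal W(Y)$ and the output map to $O(n)$ bits. Forming $Y$ and the output map to this precision takes scalar arithmetic, scalar square roots and a constant number of matrix products, using the truncated binomial series for $F$. All of these operations are in NC. ∎
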